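\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\1{\mathbf{1}}
\def\opt{\mathrm{OPT}}
\def\sign{\mathrm{sign}}
\def\cB{\mathcal{B}}
\def\Rlog{\mathcal{R}_{\log}}
\def\Rzo{\mathcal{R}_{0-1}}
\def\dif{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the $\sqrt{\opt}$ Lower Bound\\ for Learning Halfspaces via Logistic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the accuracy of logistic regression as an agnostic learner of homogeneous halfspaces. \citet{ji} proved that on some bounded, isotropic, well-behaved distribution, the minimizer of the logistic risk has zero-one risk $\Omega(\sqrt{\opt})$, where $\opt$ is the zero-one risk of the best halfspace. We give a short proof of this theorem, with a better constant and a wider range of $\opt$. It uses two features that are independent given the label, one reliable and one weak. A pointwise inequality shows that the weak feature receives weight above $1/2$, and a one-dimensional integral limits the weight of the reliable one. We also give a separate one-page proof for the original distribution of Ji et al.
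\end{abstract}

\section{Introduction}

Suppose labeled examples $(x,y)$ come from a distribution on $\R^d\times\{-1,+1\}$, and the best classifier of the form $\sign(\ip{w}{x})$ errs with probability $\opt$. Logistic regression chooses $w$ by minimizing a convex surrogate for this error. How much accuracy does the substitution cost when the features are regularly distributed?

For such ``well-behaved'' features, \citet{dktz} showed that convex surrogates can lose a logarithmic factor over $\opt$, and \citet{frei} showed that logistic regression achieves $\widetilde O(\sqrt{\opt})$ if the tails are light. The main theorem of \citet[Theorem~2.1]{ji} says that the square root is necessary. For each $\opt\le1/100$, they exhibit a well-behaved planar distribution $Q$ on which the logistic risk minimizer errs with probability at least $\sqrt{\opt}/(60\pi)$.

Their distribution has four parts, with sizes tuned to make it isotropic. Their proof estimates the risk of a reference solution on each part and deduces a norm bound by plane geometry. It then estimates the gradient on each part, with further cases for two of them, to show that the opposing contributions cannot cancel. We give two shorter proofs, which can be read independently.

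\paragraph{A lower bound from two independent features.}
In Section~\ref{sec:lb} we prove the bound $\sqrt{\opt}/64$ for every $\opt\le1/4$, using a density that is constant on the four quadrants of a square. The gradient estimates disappear: after each point is paired with its mirror image, the relevant derivative is the expectation of a quantity of one sign. The tuning also disappears, because logistic regression commutes with linear changes of variables, so isotropy can be arranged at the end.

\paragraph{A lower bound for the original distribution.}
The theorem of Ji et al.\ is worded for their particular $Q$. In Section~\ref{sec:Q} we prove that statement too, with $20\pi$ in place of $60\pi$. The proof uses the two coordinates of the stationarity equation, and it needs no reference solution.

\subsection{Related work}

For unrestricted marginals, convex surrogates can fail badly under label noise \citep{long,bendavid}. \citet{awasthi} showed that the hinge loss is inconsistent under bounded noise even when the features are uniform on a disc. The method of proving that the gradient cannot vanish near the optimal direction appears in \citep{dktz}, and comparison with a multiple of the optimal halfspace appears in \citep{frei}.

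The closest work is \citep{ji}, which contains the only earlier proof of the theorem that we know. We take two ideas from it. One is that a jump in the density across the optimal boundary tilts the minimizer. The other is that the noise keeps the norm of the minimizer at $O(1/\sqrt{\opt})$; our Lemma~\ref{lem:strong} is a version of their Lemmas~2.2 and~2.3. Conditionally independent features (the naive Bayes model) and whitening are standard. Our contributions are the example and pairing argument of Section~\ref{sec:lb}, and the direct argument of Section~\ref{sec:Q}. Ji et al.\ also prove $\widetilde O(\opt)$ upper bounds, for radially Lipschitz densities and for a two-phase algorithm. Those are separate results, which we do not revisit.

\subsection{Notation}

Let $\cB(r)$ be the Euclidean ball of radius $r$ about the origin. The logistic loss and its negated derivative are
\[
 \ell(t):=\ln(1+e^{-t}),\qquad g(t):=-\ell'(t)=\frac1{1+e^t}.
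\]
We use $\max\{-t,0\}\le\ell(t)\le e^{-t}$ and $\ell(-t)=\ell(t)+t$. With $z:=yx$, the two risks are
\[
 \Rlog(w):=\E[\ell(\ip{w}{z})],\qquad
 \Rzo(w):=\Pr\bigl(y\ne\sign(\ip{w}{x})\bigr)\ge\Pr(\ip{w}{z}<0).
\]
In both of our distributions, $z$ is bounded and $\Pr(\ip{u}{z}<0)>0$ for every unit vector $u$. By compactness of the unit circle, $\Rlog(w)\ge\E[\max\{-\ip{w}{z},0\}]\ge c\|w\|$ for some $c>0$. Hence $\Rlog$ has a global minimizer, and every minimizer satisfies
\begin{equation}\label{eq:stat}
 \E\bigl[z_i\,g(\ip{w}{z})\bigr]=0,\qquad i=1,2.
\end{equation}

\section{An $\Omega(\sqrt{\opt})$ lower bound from two independent features}\label{sec:lb}

Fix $\eta\in(0,1/4]$. Draw the following independently: a uniform label $y\in\{-1,+1\}$, magnitudes $a_1,a_2$ uniform on $[0,1]$, and signs $\sigma_1,\sigma_2\in\{-1,+1\}$ with
\[
 \Pr(\sigma_1=-1)=\eta,\qquad \Pr(\sigma_2=-1)=\tfrac14 .
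\]
Set $z:=(\sigma_1a_1,\sigma_2a_2)$ and $x:=yz$, and let $P$ be the law of $(x,y)$. Thus the sign of the first feature disagrees with the label with probability $\eta$, and that of the second with probability $1/4$. Let $\Sigma:=\E[xx^\top]$, and let $\widetilde P$ be the law of $(\Sigma^{-1/2}x,y)$.

\begin{theorem}\label{thm:lb}
For every $\eta\in(0,1/4]$, the distribution $\widetilde P$ has $\opt=\eta$. Its feature marginal has mean zero and identity covariance, with a density that is at least $1/40$ on $\cB(1)$, at most $1/5$ everywhere, and zero outside $\cB(4)$. The logistic risk on $\widetilde P$ has a global minimizer, and every global minimizer $w^*$ satisfies
\[
 \Rzo(w^*)\ge\frac{\sqrt{\opt}}{64}.
\]
\end{theorem}

The density bounds give the regularity conditions of the earlier papers, with constants independent of $\eta$. The marginal is well-behaved in the sense of \citep{dktz} and \citep[Assumption~3.2]{ji}, with $R=1$, $U=40$ and radial envelope $\frac15\1_{[0,4]}$. For every unit vector $v$, it also satisfies $\Pr(|\ip{v}{x}|\le\gamma)\le4\gamma$ and $\Pr(|\ip{v}{x}|\ge t)\le e^{1-t/4}$, which are the soft-margin and sub-exponential conditions of \citep{frei}.

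\subsection{Proof of Theorem~\ref{thm:lb}}

Since $\ip{w}{x}=\ip{\Sigma^{1/2}w}{\Sigma^{-1/2}x}$, the bijection $w\mapsto\Sigma^{1/2}w$ carries both risks on $P$ to those on $\widetilde P$. We may therefore prove the claims about risks on $P$. Let $w=(w_1,w_2)$ minimize $\Rlog$ on $P$. A minimizer exists because $z$ has positive density on $[-1,1]^2$.

First, the weak feature receives at least a constant weight, however reliable the other feature is.

\begin{lemma}\label{lem:weak}
It holds that $w_2>1/2$.
\end{lemma}
\begin{proof}
Averaging over $\sigma_2$ in \eqref{eq:stat} with $i=2$ gives
\[
 \E\Bigl[a_2\bigl(3g(w_1z_1+w_2a_2)-g(w_1z_1-w_2a_2)\bigr)\Bigr]=0 .
\]
The function $g$ is decreasing, and $g(t-1)=e/(e+e^t)<3g(t)$. If $w_2\le1/2$, then $2w_2a_2\le1$, so the integrand is positive whenever $a_2>0$. This is a contradiction.
\end{proof}

Second, the noise limits the weight of the reliable feature.

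\begin{lemma}\label{lem:strong}
It holds that $w_1\le w_2/2+\sqrt{8/\eta}$.
\end{lemma}
\begin{proof}
We have $\E[a_1]=1/2$ and $\E[z_2]=1/4$. Comparing $w$ with $(r,0)$ for $r>0$ gives
\[
 \eta\Bigl(\frac{w_1}2-\frac{w_2}4\Bigr)
 =\E\bigl[-\ip{w}{z}\1_{\sigma_1=-1}\bigr]
 \le\Rlog(w)\le\Rlog(r,0)
 =\int_0^1\ell(rt)\dif t+\frac{\eta r}2
 \le\frac1r+\frac{\eta r}2 .
\]
At $r=\sqrt{2/\eta}$ the right side equals $\sqrt{2\eta}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
\emph{The risk bound.} The two lemmas and $\sqrt\eta\le1/2$ give
\[
 w_1\le\Bigl(\frac14+2\sqrt8\Bigr)\frac{w_2}{\sqrt\eta}\le\frac{6w_2}{\sqrt\eta}.
\]
Hence $\ip{w}{z}<0$ whenever $\sigma_1=1$, $\sigma_2=-1$ and $a_1<\sqrt\eta\,a_2/6$. By independence,
\[
 \Rzo(w)\ge(1-\eta)\cdot\frac14\cdot\frac{\sqrt\eta}{12}\ge\frac{\sqrt\eta}{64}.
\]

\emph{The value of $\opt$.} Let $p$ be the density of $z$, so that $(x,y)$ has density $p(yx)/2$. On the right half of $[-1,1]^2$ we have $p\ge(1-\eta)/4$, and on the left half $p\le3\eta/4\le(1-\eta)/4$. Thus $\sign(x_1)$ is a most likely label given $x$, and no classifier has smaller risk. It errs exactly when $\sigma_1=-1$, so $\opt=\eta$.

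\emph{The marginal.} Under $P$, the features have mean zero. Their density on $[-1,1]^2$ takes the two values $(3-2\eta)/8$ and $(1+2\eta)/8$, both in $[1/8,3/8]$. The matrix $\Sigma$ has diagonal entries $1/3$ and off-diagonal entries $\E[z_1]\E[z_2]=(1-2\eta)/8$, so its eigenvalues lie in $[1/5,1/2]$. Therefore $\Sigma^{-1/2}$ maps the square onto a set between $\cB(1)$ and $\cB(4)$, multiplies the density by $\sqrt{\det\Sigma}\in[1/5,1/2]$, and makes the covariance the identity.
\end{proof}

\section{An $\Omega(\sqrt{\opt})$ lower bound for the original distribution}\label{sec:Q}

We now turn to the distribution $Q$ of \citet{ji}. Put
\[
 s:=\sqrt{\opt}\le\tfrac1{10},\qquad q_3:=\tfrac23s(1-s^2),\qquad q_4:=\frac{1-s^2-2s-q_3}{\pi},
\]
so that $q_3\le1/15$ and $0.7\le\pi q_4\le1$. In our notation, $Q$ is the law of $(yz,y)$, where $y$ is a uniform sign and $z$ is independent of $y$ with density $2(\1_{A_1}+\1_{A_2}+\1_{A_3}+q_4\1_{A_4})$. The four sets are as follows.
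\begin{enumerate}
 \item $A_1$ is the axis-parallel square with center $(-1/\sqrt2,1/\sqrt2)$ and side $s/\sqrt2$. This part is the noise, and it has mass $s^2$.
 \item $A_2$ is the strip $[0,s]\times[0,1]$.
 \item $A_3$ is the axis-parallel square with center $(1,0)$ and side $\sqrt{q_3/2}<1/5$.
 \item $A_4$ is the half-disc $\{z\in\cB(1):z_1\ge0\}$.
\end{enumerate}

\begin{theorem}\label{thm:Q}
Let $0<\opt\le1/100$. Under $Q$, we have $\E[x]=0$ and $\E[x_1x_2]=\E[x_1^2-x_2^2]=0$. The logistic risk has a global minimizer, and every global minimizer $w^*$ satisfies
\[
 \Rzo(w^*)\ge\frac{\sqrt{\opt}}{20\pi}.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:Q}}

We treat the three clean parts together. Their density $f:=2(\1_{A_2}+\1_{A_3}+q_4\1_{A_4})$ vanishes for $z_1<0$, and $f(z)\le D(z_2)$, where
\begin{equation}\label{eq:D}
 D:=2\cdot\1_{[0,1]}+2\cdot\1_{[-1/10,1/10]}+\tfrac23\cdot\1_{[-1,1]},\qquad
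 \int D(t)\dif t<4,\qquad \int t^2D(t)\dif t<\tfrac65 .
\end{equation}

\begin{lemma}\label{lem:cone}
No $w$ with $w_1>0$ and $|w_2|\le sw_1/12$ satisfies \eqref{eq:stat}.
\end{lemma}
\begin{proof}
Suppose that one does, and write $h:=1/w_1$ and $\tau:=|w_2|/w_1\le s/12$.

The equation for $i=1$ balances the noise against the clean parts. On $A_1$ we have $\ip{w}{z}<0$, so $g(\ip{w}{z})\ge1/2$. On the support of $f$ we have $\ip{w}{z}\ge(z_1-\tau)/h$. Using \eqref{eq:D} and $g(t)\le\min\{1,e^{-t}\}$, we get
\[
 \frac{s^2}3\le\frac{s^2}{2\sqrt2}
 \le\int z_1g(\ip{w}{z})f(z)\dif z
 \le4\int_0^\infty t\,g\Bigl(\frac{t-\tau}h\Bigr)\dif t
 \le4\Bigl(\frac{\tau^2}2+\tau h+h^2\Bigr)\le4(\tau+h)^2 .
\]
Hence $h\ge s/\sqrt{12}-s/12\ge s/5$.

For $i=2$, the contribution of $A_1$ is positive, so it suffices to show that the clean contribution is positive too. First replace $w$ by $(w_1,0)$. Then $A_3$ and $A_4$ contribute zero by symmetry in $z_2$. Since $g(t)\ge1/2-t/4$ for $t\ge0$, the strip gives
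\begin{equation}\label{eq:axis}
 \int z_2\,g(z_1/h)f(z)\dif z=\int_0^sg(t/h)\dif t
 \ge\int_0^{2s/5}\Bigl(\frac12-\frac{5t}{4s}\Bigr)\dif t=\frac s{10}.
\end{equation}
On the horizontal line at height $z_2$, restoring $w_2$ translates the function $G(t):=g(t/h)$ by a distance $\tau|z_2|$. As $G$ decreases from $1$ to $0$, we have $\int_\R|G(t+b)-G(t)|\dif t\le|b|\int_\R|G'(t)|\dif t=|b|$. So restoring $w_2$ changes the left side of \eqref{eq:axis} by at most
\[
 \tau\int z_2^2D(z_2)\dif z_2<\frac s{12}\cdot\frac65=\frac s{10}.
\]
The clean contribution is therefore positive, which contradicts \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
We have $\E[x]=\E[y]\E[z]=0$ and $xx^\top=zz^\top$. The averages of $z_1z_2$ and of $z_1^2-z_2^2$ over an axis-parallel square are their values at its center, and both vanish over the half-disc. Thus
\[
 \E[x_1x_2]=-\frac{s^2}2+\frac{s^2}2=0,\qquad
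 \E[x_1^2-x_2^2]=\frac23(s^3-s)+q_3=0,
\]
where the terms come from $A_1,A_2$ and from $A_2,A_3$, respectively.

For a unit vector $u$, we have $\ip{u}{z}<0$ on $A_1$ if $u=(1,0)$, and on a sector of $A_4$ otherwise. So a minimizer $w^*$ exists, and it is nonzero by \eqref{eq:stat} because $\E[z_2]>0$. By Lemma~\ref{lem:cone}, its angle $\varphi\in[0,\pi]$ with $(1,0)$ exceeds $\arctan(s/12)\ge s/13$. It misclassifies a sector of $A_4$ of angle $\varphi$, and hence
\[
 \Rzo(w^*)\ge q_4\varphi\ge\frac{0.7\,s}{13\pi}\ge\frac s{20\pi}.\qedhere
\]
\end{proof}

\section{Open problems}

Our proofs leave two questions unanswered. First, both distributions are bounded. For sub-exponential marginals, the general upper bound of \citet{ji} is $O(\sqrt{\opt\ln(1/\opt)})$. Is the logarithm necessary?

Second, both densities jump across the optimal boundary, while radially Lipschitz densities admit the $\widetilde O(\opt)$ bound of \citet{ji}. What is the right exponent of $\opt$ for H\"older continuous densities?

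\begin{thebibliography}{9}

\bibitem[Awasthi et~al.(2015)]{awasthi}
P.~Awasthi, M.-F. Balcan, N.~Haghtalab, and R.~Urner.
Efficient learning of linear separators under bounded noise.
In \emph{COLT}, 2015. arXiv:1503.03594.

\bibitem[Ben-David et~al.(2012)]{bendavid}
S.~Ben-David, D.~Loker, N.~Srebro, and K.~Sridharan.
Minimizing the misclassification error rate using a surrogate convex loss.
In \emph{ICML}, 2012. arXiv:1206.6442.

\bibitem[Diakonikolas et~al.(2020)]{dktz}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Non-convex SGD learns halfspaces with adversarial label noise.
In \emph{NeurIPS}, 2020. arXiv:2006.06742.

\bibitem[Frei et~al.(2021)]{frei}
S.~Frei, Y.~Cao, and Q.~Gu.
Agnostic learning of halfspaces with gradient descent via soft margins.
In \emph{ICML}, 2021. arXiv:2010.00539.

\bibitem[Ji et~al.(2022)]{ji}
Z.~Ji, K.~Ahn, P.~Awasthi, S.~Kale, and S.~Karp.
Agnostic learnability of halfspaces via logistic loss.
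In \emph{ICML}, PMLR 162:10068--10103, 2022. Statement numbers refer to arXiv:2201.13419.

\bibitem[Long and Servedio(2008)]{long}
P.~M. Long and R.~A. Servedio.
Random classification noise defeats all convex potential boosters.
In \emph{ICML}, 2008.

\end{thebibliography}

\end{document}
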